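# The Price of Splitting: Sharp Approximation Exponents for Shallow Tessarine-Valued Networks with Polynomially Bounded Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Real-valued and tessarine-valued networks are both universal approximators. We determine which are more efficient on tessarine-holomorphic functions of $n$ variables with Sobolev smoothness $r$. We consider the worst-case $L^2$ error on a cube, one hidden layer of $M$ neurons, and parameters bounded by a large fixed power of $M$. Up to logarithmic factors, the error is $M^{-r/n}$ if the sigmoid is evaluated in the tessarine algebra and $M^{-r/(n+1)}$ if it is split. No real-valued network with a Lipschitz activation improves the second exponent. The same law holds for every homogeneous elliptic system with constant coefficients whose characteristic variety has dimension $m\geq1$: complex sigmoid networks have exponent $r/m$, and the best exponent for real networks is $r/(m+1)$. The bound on the parameters cannot be dropped.*

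## 1. Introduction

Networks with one hidden layer can approximate every continuous function on a compact set [Cybenko 1989]. The same is true over the quaternions [Arena et al. 1997], the tessarines [Carniello et al. 2021], and all non-degenerate algebras [Valle et al. 2024]. These results use *split* activations, which apply a real function to each component.

Universality gives no reason to prefer one model to another. Carniello et al. suggested that commutativity may be an advantage, and they reported that a tessarine-valued multilayer perceptron (T-MLP) outperformed a real one on a tessarine polynomial. Because the product is commutative, such a polynomial is differentiable in the sense of the algebra. Over the quaternions, only affine functions have this property [Sudbery 1979]. We ask whether T-MLPs are provably better than real networks on the differentiable functions of their own algebra.

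The closest quantitative results concern general Sobolev functions on $\mathbb R^d$. Smooth activations give the rate $M^{-r/d}$ for both real networks [Mhaskar 1996] and complex networks [Geuchen and Voigtlaender 2023]. Complex networks can reach $M^{-r/(d-2)}$, against $M^{-r/(d-1)}$ for real ones, with a specially constructed activation and unrestricted parameters [Geuchen et al. 2024]. Holomorphic activations were advocated in [Kim and Adalı 2003], and density theorems for holomorphic and harmonic targets appear in [Park and Wojtowytsch 2022].

We obtain sharp exponents for the ordinary sigmoid. The setting is the worst-case $L^2$ error on a cube, with one hidden layer and polynomially bounded parameters. On tessarine-holomorphic Sobolev functions of $n$ variables, the unsplit T-MLP has exponent $r/n$. The split T-MLP has exponent $r/(n+1)$, and no real network with a Lipschitz activation does better. For $n=1$, splitting therefore squares the number of neurons, up to logarithms.

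The result extends to all homogeneous elliptic systems with constant coefficients and a nontrivial characteristic variety. These include the overdetermined systems of complex and quaternionic analysis in several variables. In this setting, the best real networks always lose exactly one dimension to complex ones.

The lower bound exceeds anything that counting parameters or metric entropy can give. Roughly, we show that a real network must store the same information again in many different directions.

Section 2 describes the target functions, and Section 3 defines the networks and collects the tools. Section 4 proves the lower bound, and Section 5 proves the main theorem. Examples and final remarks follow in Sections 6 and 7.

## 2. Tessarine Algebra and Elliptic Systems

The tessarines $\mathbb T$ are the numbers $t=t_0+t_1\boldsymbol i+t_2\boldsymbol j+t_3\boldsymbol k$ with $\boldsymbol i^2=-1$, $\boldsymbol j^2=1$ and $\boldsymbol k=\boldsymbol{ij}=\boldsymbol{ji}$. Put
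$$t_\pm=(t_0\pm t_2)+i(t_1\pm t_3).$$
The map $t\mapsto(t_+,t_-)$ is an algebra isomorphism from $\mathbb T$ onto $\mathbb C^2$. We identify outputs with points of $\mathbb C^2$, and inputs $\boldsymbol t\in\mathbb T^n$ with points $x\in\mathbb R^{4n}$.

A function is *tessarine-holomorphic* if its differential is $\mathbb T$-linear. On a convex domain, this means that $f_+$ is a holomorphic function of $\boldsymbol t_+$ and $f_-$ is a holomorphic function of $\boldsymbol t_-$. The condition is a first-order system of the following kind.

**Definition 1.** Let $P$ be a matrix with $s$ columns whose entries are homogeneous complex polynomials in $d$ variables, all of the same degree. The *characteristic variety* of the system $P(\partial)f=0$ is the cone
$$V=\{\zeta\in\mathbb C^d:\ker P(\zeta)\neq0\}.$$
The system is *elliptic* if $V$ contains no nonzero real vector. We write $m=\dim_{\mathbb C}V$.

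Dot products are always bilinear. Thus $e^{\zeta\cdot x}w$ is a solution exactly when $P(\zeta)w=0$.

In the tessarine case, $V$ consists of those $\zeta$ for which $\zeta\cdot x$ equals $a\cdot\boldsymbol t_+$ or $a\cdot\boldsymbol t_-$ for some $a\in\mathbb C^n$. This system is elliptic, with $d=4n$, $s=2$ and $m=n$.

**From now on, $P$ is elliptic, $m\geq1$, and $r\geq1$ is an integer.** Ellipticity implies $m<d$.

## 3. Basic Concepts on Approximation Theory

Let $K=[0,1]^d$, and let $\|\cdot\|$ be the norm of $L^2(K;\mathbb C^s)$. The target class and the error of a family $\mathcal H$ of networks are
$$W^r=\{f:\ P(\partial)f=0\text{ in the interior of }K,\ \|f\|_{H^r(K)}\leq1\},$$
$$E(\mathcal H)=\sup_{f\in W^r}\ \inf_{\mathcal N\in\mathcal H}\|f-\mathcal N\|.$$

Let $\phi:\mathbb R\to\mathbb R$ be Lipschitz, and let $\sigma(u)=(1+e^{-u})^{-1}$. In each family below, all weight vectors and biases have norm at most $B$.

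- The *real networks* $\mathcal R_\phi(M,B)$ are the sums $\sum_{l=1}^M\alpha_l\phi(\omega_l\cdot x+\theta_l)$ with $\omega_l\in\mathbb R^d$, $\theta_l\in\mathbb R$ and $\alpha_l\in\mathbb C^s\cong\mathbb R^{2s}$.
- The *complex networks* $\mathcal C(M,B)$ are the sums $\sum_{l=1}^M\alpha_l\sigma(\zeta_l\cdot x+\theta_l)$ with $\zeta_l\in\mathbb C^d$, $\theta_l\in\mathbb C$ and $\alpha_l\in\mathbb C^s$.
- The *T-MLPs* are the sums $\sum_{l=1}^M\alpha_l\psi(\boldsymbol y_l\cdot\boldsymbol t+\theta_l)$ with $\boldsymbol y_l\in\mathbb T^n$ and $\alpha_l,\theta_l\in\mathbb T$. We write $\mathcal S_\phi(M,B)$ if $\psi$ applies $\phi$ to each real component. We write $\mathcal T(M,B)$ if $\psi$ is $\sigma$ evaluated in $\mathbb T$, that is, $\psi(t)_\pm=\sigma(t_\pm)$.

In $\mathcal C$ and $\mathcal T$ we also require the hidden outputs to be bounded by $B$ on $K$, which keeps the poles away.

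The letters $c,C$ denote positive constants that depend only on $P$, $r$ and $\phi$, and that may change from line to line. Separating components gives
$$\mathcal S_\phi(M,B)\subseteq\mathcal R_\phi(4M,CB),\qquad \mathcal T(M,B)\subseteq\mathcal C(2M,CB).\tag{1}$$
Split networks over any other finite-dimensional algebra are real networks in the same way.

Put $h(\zeta)=\max_{x\in K}\operatorname{Re}\zeta\cdot x$. We use three classical results.

**Theorem 1.** *Let $\varphi$ be plurisubharmonic on $\mathbb C^d$.*

*(a) [Hörmander 1990, Theorem 4.4.2] If $g$ is a $\bar\partial$-closed $(0,1)$-form with $\int|g|^2e^{-\varphi}<\infty$, then $\bar\partial v=g$ has a solution with*
$$\int|v|^2e^{-\varphi}(1+|\zeta|^2)^{-2}\leq\int|g|^2e^{-\varphi}.$$

*(b) [Skoda 1972] Let $F$ and $Q=(Q_1,\dots,Q_q)$ be entire, with $q\leq d$. If $\int|F|^2|Q|^{2-4q}e^{-\varphi}<\infty$, then $F=\sum_jQ_jF_j$ for entire functions $F_j$ with $\int|F_j|^2|Q|^{4-4q}e^{-\varphi}<\infty$.*

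*(c) [Hörmander 1983, Theorem 7.3.1] If $F$ is entire and $|F|e^{-h}$ grows at most polynomially, then $F(\zeta)=\nu(e^{\zeta\cdot x})$ for a unique distribution $\nu$ supported in $K$.*

We also need a consequence of Carathéodory's theorem.

**Lemma 1.** *Let $g_1,\dots,g_L$ be continuous scalar functions on $K$, each within uniform distance $\delta$ of a complex linear space $X$. Given coefficients $c_l$, there are coefficients $c_l'$, at most $2\dim X+1$ of them nonzero, such that*
$$\sum|c'_l|\leq\sum|c_l|,\qquad \sup_K\Big|\sum(c_l-c_l')g_l\Big|\leq2\delta\sum|c_l|.$$

*Proof.* Let $\tilde g_l\in X$ be the approximants, and assume $\sum|c_l|=1$. Then $\sum c_l\tilde g_l$ is a convex combination of unimodular multiples of the $\tilde g_l$. By Carathéodory's theorem, $2\dim X+1$ of them suffice. Replacing $\tilde g_l$ by $g_l$ changes each of the two sums by at most $\delta$. ∎

## 4. Lower Bound for Real-Valued and Split Neural Networks

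The first lemma provides a function that is small near a given finite set and obeys the maximum principle. Constructing an auxiliary polynomial by counting dimensions is a device from transcendence theory; see, for example, [Bombieri 1970].

**Lemma 2.** *Let $1\leq\ell<D$ be integers. Let $\Omega\subset\mathbb C^D$ consist of fewer than $2^\ell$ points, all of norm at most $R$. There are a homogeneous polynomial $\Psi$ of degree $D-1$ and a unit vector $\boldsymbol c$ such that $\Phi=|\Psi|^{1/(D-1)}$ satisfies $\Phi(\boldsymbol c)=1$, $\Phi(z)\leq|z|$, and*
$$\Phi(z)\leq\Gamma^{\ell/(D-1)}\big(\operatorname{dist}(z,\Omega)+R/\Gamma\big)\qquad\text{for all }\Gamma\geq1.$$

*Proof.* The forms of degree $j$ make up a space of dimension $N_j=\binom{j+D-1}{j}$. For $1\leq j\leq D-1$ we have $N_{j-1}/N_j=j/(j+D-1)\leq1/2$.

Require the $\ell$th derivative of $\Psi$ in each direction $w\in\Omega$ to vanish identically. This imposes at most $|\Omega|N_{D-1-\ell}<N_{D-1}$ linear conditions, so there is a nonzero solution. Normalize it so that the maximum of $|\Psi|$ on the unit sphere is $1$, and let $\boldsymbol c$ be a maximum point.

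For $w\in\Omega$, the polynomial $u\mapsto\Psi(z-w+uw)$ has degree less than $\ell$. On the disc $|u|\leq1/\Gamma$ it is bounded by $(|z-w|+R/\Gamma)^{D-1}$. By the maximum principle outside that disc, its modulus at $u=1$ is at most $\Gamma^\ell$ times this bound. ∎

The second lemma provides solutions that concentrate near a face of the cube.

**Lemma 3.** *After a permutation of the coordinates and possibly one reflection, there are an open ball $O\subseteq\mathbb R^{m-1}$ (a point if $m=1$) and Lipschitz maps $\rho:O\to\mathbb C$ and $\eta:O\to\mathbb C^{d-m-1}$ such that*
$$(1,v,\rho(v),\eta(v))\in V\quad\text{and}\quad\operatorname{Im}\rho(v)\geq c\qquad\text{for all }v\in O.$$

*Proof.* Take an irreducible component of $V$ of dimension $m$. Some $m$ coordinates, say the first ones, are algebraically independent on it. The projection onto them has local holomorphic sections outside a proper algebraic subset of $\mathbb C^m$.

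Since $\mathbb R^m$ is Zariski dense, there is a section near a real point with nonzero first coordinate. Since $V$ is a cone, we may take this coordinate to be $1$. By ellipticity, one of the remaining coordinates of the section is not real at that point. Move it to position $m+1$, reflect it if necessary, and take $O$ small. ∎

These symmetries of the cube at most double $B$, so we assume they have been applied. Write
$$x=(x',y,x'')\in[0,1]^m\times[0,1]\times[0,1]^{d-m-1}.$$

Fix an integer $p\geq0$ and a large integer $D$. Let $b$ range over the points of $\mathbb Z^{m-1}$ for which $b/D$ lies in the ball concentric with $O$ and of half its radius. Their number $J$ satisfies $cD^{m-1}\leq J\leq CD^{m-1}$. For $D<j\leq2D$, put
$$k=2\pi(2p+1)D,\qquad\lambda_j=2\pi(2p+1)j,\qquad v_{bj}=\frac{\lfloor jb/D\rfloor}{j},\qquad\xi_{bj}=\lambda_j(1,v_{bj}),$$
where the floor is taken in each coordinate. Then $k\leq\lambda_j\leq2k$ and $|v_{bj}-b/D|\leq\sqrt d/D$. The $\xi_{bj}$ are distinct points of $2\pi(2p+1)\mathbb Z^m$.

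Lemma 3 yields the solutions
$$F_{bj}(x)=e^{i\xi_{bj}\cdot x'}\,e^{i\lambda_j\rho(v_{bj})y}\,G_{bj}(x'').$$
Here $G_{bj}$ is $e^{i\lambda_j\eta(v_{bj})\cdot x''}$ times a vector in the corresponding kernel of $P$, scaled to have $L^2$ norm $1$. The $F_{bj}$ are orthogonal because of their first factors, and a partial derivative multiplies each by a scalar of size $O(k)$. Hence every combination $f=\sum c_{bj}F_{bj}$ satisfies
$$\|f\|_{H^r}\leq Ck^r\|f\|,\qquad\|f\|^2\leq Ck^{-1}\sum|c_{bj}|^2.\tag{2}$$

**Theorem 2.** *Let $P$ be elliptic with $m\geq1$, and let $\phi$ be Lipschitz. There is $M_0$ such that, for all $M\geq M_0$ and $B\geq2$,*
$$E(\mathcal R_\phi(M,B))\geq c\,M^{-r/(m+1)}(\log MB)^{-5r-m}.$$

*Proof.* Set
$$\Lambda=\log MB,\qquad p=\lceil\Lambda^2\rceil,\qquad S=\lceil M^{1/(m+1)}\rceil,\qquad D=\lceil\Lambda^3\rceil S.$$
We may assume that $\Lambda$ is large. Note that $k\leq C\Lambda^5M^{1/(m+1)}\leq e^{C\Lambda}$.

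The target will be $f=\sum c_{bj}F_{bj}$, where each $\boldsymbol c_b=(c_{bj})_j\in\mathbb C^D$ is a unit vector chosen in Step 3. By (2), $f/\Theta\in W^r$ for $\Theta=Ck^r(J/k)^{1/2}$, and $1\leq\Theta\leq e^{C\Lambda}$. It suffices to prove
$$\|f-\mathcal N\|^2\geq c\,p^{-m}J/k\qquad\text{for every }\mathcal N\in\mathcal R_\phi(M,\Theta B).\tag{3}$$
Indeed, dividing by $\Theta^2$ then gives $E\geq cp^{-m/2}k^{-r}$, which implies the theorem.

*Step 1: a windowed Fourier transform.* Let $\beta(x')$ be the multiple of $\prod_{l=1}^m\sin^{2p}(\pi x_l)$ with integral $1$ over $[0,1]^m$. Its frequencies lie in $2\pi\{-p,\dots,p\}^m$. The moduli of its Fourier coefficients sum to at most $(2p+1)^m$, because $4^{-p}\binom{2p}{p}\geq1/(2p+1)$.

For a function $g$, define
$$g_{bj}(y)=\iint\big\langle g(x',y,x''),G_{bj}(x'')\big\rangle\,\beta(x')e^{-i\xi_{bj}\cdot x'}\,dx'\,dx'',$$
where $\langle\cdot,\cdot\rangle$ is the Hermitian product. The functions $\beta e^{i\xi_{bj}\cdot x'}$ have disjoint spectra. Orthogonality and Bessel's inequality give
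$$f_{bj}(y)=c_{bj}e^{i\lambda_j\rho(v_{bj})y},\qquad\sum_{b,j}\int_0^1|g_{bj}|^2dy\leq Cp^m\|g\|^2.\tag{4}$$

Let $\gamma(y)=\cos^{2p}(\pi y/2)$. Define $A_b^+g(\tau)\in\mathbb C^D$ to be the vector with entries
$$i\lambda_j\int_0^1g_{bj}(y)\gamma(y)e^{-i\lambda_j\tau y}\,dy.$$
A network is also defined for $y<0$. For a network $g$, let $A_b^-g$ be given by the same formula with the integral over $[-1,0]$, and put $A_b=A_b^++A_b^-$. The function $A_b^-\mathcal N$ is entire, and it is bounded by $e^{C\Lambda}$ for $\operatorname{Im}\tau\geq0$.

Write $\rho_b=\rho(b/D)$ and $\rho_{bj}=\rho(v_{bj})$. For real $\tau$, integration by parts shows that the $j$th entry of $A_b^+f(\tau)$ is
$$\frac{c_{bj}}{\tau-\rho_{bj}}\Big(1+\int_0^1\gamma'(y)e^{-i\lambda_j(\tau-\rho_{bj})y}\,dy\Big).$$
The integral is $O(p/k)=O(1/D)$, and $|\rho_{bj}-\rho_b|\leq C/D$. Therefore
$$\Big|A_b^+f(\tau)-\frac{\boldsymbol c_b}{\tau-\rho_b}\Big|\leq\frac CD\qquad(\tau\in\mathbb R).\tag{5}$$

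Now choose a random pair $(b,\tau)$. The index $b$ is uniform, and $\tau$ has the Poisson distribution for the upper half-plane at $\rho_b$:
$$d\mu_b(\tau)=\frac{\operatorname{Im}\rho_b}{\pi|\tau-\rho_b|^2}\,d\tau\leq\frac{C\,d\tau}{1+\tau^2}.$$
By Plancherel's theorem and (4),
$$\mathbb E\,|A_b^+g(\tau)|^2\leq Cp^m\frac kJ\|g\|^2.\tag{6}$$

*Step 2: few neurons affect a given pair.* We use the fact that the spectrum of a ridge function lies on a line, as in [Eldan and Shamir 2016].

Let $g$ be one neuron of $\mathcal N$, and let $\omega\in\mathbb R^{m+1}$ list its weights on $(x',y)$. Call it *active* at $(b,\tau)$ if the point $(1,b/D,\tau)$ is within $\delta=3\sqrt d/D$ of $\mathbb R\omega$.

Suppose that it is not active. Then each frequency $(\xi_{bj},\lambda_j\tau)$ has distance at least $2\sqrt d\,k/D\geq8\pi p\sqrt d$ from $\mathbb R\omega$. Choose a unit vector perpendicular to $\omega$ along which this frequency has a component at least that large. The neuron is constant in this direction.

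The window $\beta(x')\gamma(y)$, extended by zero outside $[0,1]^m\times[-1,1]$, belongs to $W^{2p,\infty}(\mathbb R^{m+1})$. Its directional derivatives of order $2p$ are bounded by $(2p+1)^m(2\pi p\sqrt d)^{2p}$. Integrating by parts $2p$ times in the chosen direction gives $|A_bg(\tau)|\leq e^{C\Lambda}16^{-p}$. Since $p\geq\Lambda^2$, all inactive neurons together contribute at most $1/D$ to $A_b\mathcal N(\tau)$.

Next we bound the probability that $g$ is active. We may assume $\delta\leq1/2$. If $g$ is ever active, then $\omega_1\neq0$, and we may rescale so that $\omega=(1,\omega',\omega'')$ with $\omega''\in\mathbb R$. Activity implies
$$|b/D-\omega'|\leq\delta(1+|\omega'|),\qquad|\tau-\omega''|\leq\delta(1+|\omega''|).$$
The first inequality forces $|\omega'|\leq C$, so it allows only $O(1)$ values of $b$. The second implies $1+|\tau|\geq(1+|\omega''|)/2$, so it defines an interval of $\mu_b$-measure at most $C/D$. Hence $g$ is active with probability at most $C/(JD)\leq CD^{-m}$.

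Call $(b,\tau)$ *good* if $|\tau|\leq k$ and at most $S$ neurons are active. By Markov's inequality,
$$\mathbb P(\text{not good})\leq\frac Ck+\frac{CM}{D^mS}\leq C\Lambda^{-3}.\tag{7}$$

*Step 3: choice of the target.* Fix $b$, and consider all vectors $A_b\mathcal N'(\tau)$ with $\mathcal N'\in\mathcal R_\phi(S,\Theta B)$ and $|\tau|\leq k$. They depend on at most $CS$ real parameters. The parameters, the vectors, and the Lipschitz constant of this dependence are all bounded by $e^{C\Lambda}$. So these vectors have a $1/D$-net $\Omega_b$ with fewer than $2^\ell$ points, where $\ell\leq CS\Lambda<D$.

Apply Lemma 2 to $\Omega_b$, with $R=e^{C\Lambda}$ and $\Gamma=DR$. This defines $\Phi_b$ and $\boldsymbol c_b$, and hence $f$. These choices do not depend on $\mathcal N$. Since $\ell\log\Gamma/(D-1)\leq C/\Lambda$, we have
$$\Phi_b(z)\leq2\big(\operatorname{dist}(z,\Omega_b)+1/D\big).\tag{8}$$

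*Step 4: the maximum principle.* Define
$$Z_b(\tau)=\frac{\boldsymbol c_b+(\tau-\rho_b)A_b^-\mathcal N(\tau)}{\tau-\overline{\rho_b}}.$$
This function is holomorphic near the closed upper half-plane and bounded on it by $e^{C\Lambda}$. By homogeneity,
$$\Phi_b(Z_b(\rho_b))=\frac1{2\operatorname{Im}\rho_b}\geq c.$$

For real $\tau$, the factor $(\tau-\rho_b)/(\tau-\overline{\rho_b})$ has modulus $1$. By (5), $Z_b(\tau)$ is this factor times
$$\frac{\boldsymbol c_b}{\tau-\rho_b}+A_b^-\mathcal N(\tau)=A_b\mathcal N(\tau)+A_b^+(f-\mathcal N)(\tau)+O(1/D).$$

Put $\Delta=|A_b^+(f-\mathcal N)(\tau)|+1/D$. At a good pair, $A_b\mathcal N(\tau)$ is within $2/D$ of $\Omega_b$, so (8) gives $\Phi_b(Z_b(\tau))\leq C\Delta$. At every pair, $\Phi_b(Z_b(\tau))\leq|Z_b(\tau)|\leq e^{C\Lambda}\Delta$.

The function $\log\Phi_b\circ Z_b$ is subharmonic and bounded above. Its value at $\rho_b$ is therefore at most its $\mu_b$-average. Averaging over $b$, and using (7) and Jensen's inequality, we obtain
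$$\log c\leq\mathbb E\log\Phi_b(Z_b(\tau))\leq C+C\Lambda^{-2}+\tfrac12\log\mathbb E\Delta^2.$$
Thus $\mathbb E\Delta^2\geq c$. Since $D$ is large, $\mathbb E|A_b^+(f-\mathcal N)(\tau)|^2\geq c$. Inequality (6) now yields (3). ∎

By (1), Theorem 2 also applies to split T-MLPs. In particular, it covers the split sigmoid and ReLU networks of [Carniello et al. 2021].

## 5. Optimal Approximation Theorem for Tessarine-Valued Neural Networks

For the upper bounds we translate the cube to $K=[-\frac12,\frac12]^d$. This changes the biases only by polynomially bounded amounts. Put
$$e_\zeta(x)=e^{\zeta\cdot x-h(\zeta)},$$
so that $\max_K|e_\zeta|=1$.

The $s\times s$ minors of $P$ generate a homogeneous ideal with zero set $V$. By Cramer's rule, its elements annihilate every component of every solution. Let $q=d-m$. By Noether normalization, there are linear coordinates $(z_1,\dots,z_m,w_1,\dots,w_q)$ on $\mathbb C^d$ in which this ideal contains homogeneous polynomials $Q_j(z,w_j)$, monic in $w_j$, for $j=1,\dots,q$. Put
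$$U=\{\zeta\in\mathbb C^d:|Q(\zeta)|\leq1\}.$$

The next lemma is a weak form, with bounds, of the fundamental principle of [Ehrenpreis 1970] and [Palamodov 1970].

**Lemma 4.** *There is an integer $N$ with the following property. Let $0<\varepsilon\leq1$, and let $g$ be a component of a smooth solution near $(1+\varepsilon)K$. Then $g$ is a uniform limit on $K$ of finite sums $\sum c_le_{\zeta_l}$ with $\zeta_l\in U$ and*
$$\sum|c_l|\leq C\varepsilon^{-N}\|g\|_{C^N((1+\varepsilon)K)}.$$
*In the tessarine case, for the component with sign $\pm$, all exponents can be taken of the form*
$$\zeta\cdot x=\sum_{j=1}^n\lambda_ju_j(t_j)_\pm,\qquad\lambda_j\geq0,\quad u_j\in\{1,-1,i,-i\}.\tag{9}$$

*Proof.* Let $\nu$ be a complex measure on $K$ whose transform $F(\zeta)=\nu(e^{\zeta\cdot x})$ satisfies $|F|\leq e^h$ on $U$. By the Hahn–Banach theorem, it suffices to show that $|\nu(g)|\leq C\varepsilon^{-N}\|g\|_{C^N}$, with $C$ and $N$ independent of $\nu$.

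Let $\chi$ be a smooth function of $|Q|^2$, equal to $1$ for $|Q|\leq1/2$ and to $0$ for $|Q|\geq1$. Its gradient grows at most polynomially. Put $\varphi=2h+N_1\log(1+|\zeta|^2)$, with $N_1$ a large constant.

Apply Theorem 1(a) to the form $F\bar\partial\chi$ with the weight $\varphi+(4q-2)\log|Q|$. On the support of this form we have $1/2\leq|Q|\leq1$ and $|F|\leq e^h$. We obtain $v$ with
$$\bar\partial v=F\bar\partial\chi,\qquad\int|v|^2|Q|^{2-4q}e^{-\varphi}(1+|\zeta|^2)^{-2}\leq C.$$
The function $F_0=\chi F-v$ is entire. Since $h$ is Lipschitz, the mean value inequality on unit balls gives $|F_0|\leq C(1+|\zeta|)^Ce^h$, with constants independent of $\nu$.

We also have $|F|\leq\|\nu\|e^h$ everywhere. So $F-F_0=(1-\chi)F+v$ satisfies the hypothesis of Theorem 1(b) with the weight $\varphi+2\log(1+|\zeta|^2)$. Hence $F=F_0+\sum_jQ_jF_j$. The mean value inequality again shows that each $|F_j|e^{-h}$ grows at most polynomially.

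Let $\nu_0,\dots,\nu_q$ be the distributions supplied by Theorem 1(c). Then
$$\nu(g)=\nu_0(g)+\sum_{j=1}^q\nu_j(Q_j(\partial)g)=\nu_0(g).$$
Multiply $g$ by a cutoff that equals $1$ near $K$, is supported in $(1+\varepsilon)K$, and has $C^N$ norm $O(\varepsilon^{-N})$. Since $|F_0(i\xi)|\leq C(1+|\xi|)^C$ for real $\xi$, Fourier inversion gives the required bound for a large fixed $N$.

In the tessarine case, $\boldsymbol t\mapsto\boldsymbol t_\pm$ maps $K$ onto $\Sigma^n$, where $\Sigma=\{z\in\mathbb C:|\operatorname{Re}z|,|\operatorname{Im}z|\leq1\}$. Apply Cauchy's formula on the boundary of $(1+\varepsilon)\Sigma$ in each variable. If $z'$ lies on the side with outer normal $\bar u$, then
$$\frac1{z'-z}=u\int_0^\infty e^{\lambda(1-uz')}\,e^{\lambda(uz-1)}\,d\lambda\qquad(z\in\Sigma).$$
The first exponential has modulus $e^{-\lambda\varepsilon}$, and the second has maximum modulus $1$ on $\Sigma$. So $g$ is an integral of functions $e_\zeta$ of the form (9), with total mass at most $C\varepsilon^{-n}\sup|g|$. Passing to Riemann sums completes the proof. ∎

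In the rest of this section, $k$ is a large integer. A quantity is *negligible* if it is $O(k^{-A})$ for every $A$.

**Lemma 5.** *Every $f\in W^r$ is within $Ck^{-r}$, in $L^2(K)$, of a sum $\sum c_le_{\zeta_l}$ with at most $k^m\log^Ck$ terms, where*
$$c_l\in\mathbb C^s,\qquad\sum|c_l|\leq k^C,\qquad|\zeta_l|\leq k\log^3k.$$
*In the tessarine case, each component $f_\pm$ uses only exponents (9) with its own sign.*

*Proof.* Let $\kappa$ be a probability density supported in $\frac12K$ that satisfies the Gevrey bounds $|\partial^\alpha\kappa|\leq C^{|\alpha|+1}(|\alpha|!)^2$. A product of standard bump functions will do. Integration by parts gives
$$\Big|\int\kappa(y)e^{\zeta\cdot y}dy\Big|\leq Ce^{h(\zeta)-c|\zeta|^{1/2}}.\tag{10}$$
Define
$$T_\varepsilon f(x)=\int f\big((1-\varepsilon)x+\varepsilon y\big)\kappa(y)\,dy,\qquad T=\sum_{j=1}^r(-1)^{j-1}\binom rjT_{j/k}.$$
For $k\geq2r$, the operator $T$ is uniformly bounded on $L^2(K)$ and on $C(K)$.

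The function $f-Tf$ is an average of $r$th differences of $f$ with steps $(y-x)/k$. Writing these as integrals of $r$th derivatives gives $\|f-Tf\|\leq Ck^{-r}$. It follows that $\|f-T^2f\|\leq Ck^{-r}$.

Since $P$ is homogeneous, $Tf$ is a smooth solution near $(1+\frac1{2k})K$. Its $C^N$ norm there is at most $k^C$. Approximate each of its components by Lemma 4, and apply $T$ to the resulting sum. By (10),
$$T_\varepsilon e_\zeta=a\,e_{(1-\varepsilon)\zeta}\quad\text{for a scalar }a\text{ with }|a|\leq Ce^{-c|\varepsilon\zeta|^{1/2}}.$$
Multiplication by $1-\varepsilon$ preserves both $U$ and the form (9). The terms with $|\zeta|>R:=k\log^3k$ have a negligible sum, and we discard them.

It remains to reduce the number of terms. If $\zeta\in U$, then each $w_j$ is within distance $1$ of a root of the monic polynomial $Q_j(z,\cdot)$. Thus $\zeta=\zeta'+\zeta''$ with $Q(\zeta')=0$ and $|\zeta''|\leq C$. Replace $e^{\zeta'\cdot x}$ by its Taylor polynomial of degree $\lceil CR\rceil$, and $e^{\zeta''\cdot x}$ by that of degree $\lceil\log k\rceil$. This changes $e_\zeta$ negligibly.

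As $\zeta'$ ranges over $\{Q=0\}$, the span of the powers $(\zeta'\cdot x)^j$ has the same dimension as the space of forms of degree $j$ restricted to $\{Q=0\}$. This dimension is at most $C(j+1)^{m-1}$, because the monic equations bound the exponents of $w_1,\dots,w_q$. All our products of Taylor polynomials therefore lie in one space of dimension at most $CR^m\log^dk$. Apply Lemma 1 to each component. ∎

We now state the main theorem. The notation $X\approx Y$ means that $X/Y$ and $Y/X$ are both bounded by a fixed power of $\log M$ for large $M$.

**Theorem 3.** *Let $P$ be elliptic with $m\geq1$, and let $r\geq1$ be an integer. There is $a_0$ such that the following hold for $B=M^a$, with any fixed $a\geq a_0$.*

*(a) $E(\mathcal C(M,B))\approx M^{-r/m}$.*

*(b) $E(\mathcal R_{\cos}(M,B))\approx M^{-r/(m+1)}$, and no Lipschitz activation gives real networks a better exponent.*

*(c) For tessarine-holomorphic functions of $n$ variables,*
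$$E(\mathcal T(M,B))\approx M^{-r/n},\qquad E(\mathcal S_\sigma(M,B))\approx E(\mathcal R_\sigma(M,B))\approx M^{-r/(n+1)}.$$

*Proof.* For each upper bound we convert the sum in Lemma 5 into a network with parameters at most $k^C$ and error $O(k^{-r})$. We then take $k$ as large as the number of neurons permits.

*Complex and unsplit tessarine networks.* As in [Carniello et al. 2021], we use a very negative bias. For $\operatorname{Re}u\leq0$ and $\Gamma\geq2$,
$$|\Gamma\sigma(u-\log\Gamma)-e^u|=\Big|\frac{e^u}{1+e^u/\Gamma}-e^u\Big|\leq\frac2\Gamma,\qquad|\sigma(u-\log\Gamma)|\leq1.$$
Take $u=\zeta\cdot x-h(\zeta)$ and $\Gamma=k^C$. Each exponential becomes one complex neuron, so $k^m\log^Ck$ neurons suffice.

In the tessarine case, the neurons for $f_\pm$ have the form $\alpha_\pm\sigma(\boldsymbol y_\pm\cdot\boldsymbol t_\pm+\theta_\pm)$. Pad the two lists with zero terms and pair them. Each pair is one unsplit tessarine neuron.

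*Real cosine networks.* Write $e_\zeta(x)=e^{i\operatorname{Im}\zeta\cdot x}e^u$. Here $u=\operatorname{Re}\zeta\cdot x-h(\zeta)$ lies in $[-L,0]$, where $L=\sqrt d\,k\log^3k$.

Multiply $e^u$ by a cutoff that equals $1$ on $[-L,0]$, is supported in $(-L-2,2)$, and satisfies Gevrey bounds independent of $L$. Expand the product in a Fourier series of period $L+4$. The coefficient of $e^{i\tau u}$ is $O(e^{-c|\tau|^{1/2}})$, so the terms with $|\tau|>\log^3k$ have a negligible sum.

Thus $e_\zeta$ may be replaced by $O(k\log^6k)$ plane waves $e^{i\omega\cdot x}$ with bounded coefficients, where
$$\omega=\operatorname{Im}\zeta+\tau\operatorname{Re}\zeta,\qquad|\omega|\leq2k\log^6k.\tag{11}$$
A plane wave is a combination of two cosine neurons. Hence $k^{m+1}\log^Ck$ neurons suffice.

*Real and split sigmoid networks in the tessarine case.* For real $u$ we have
$$e^{iu}=c_0\int_{\mathbb R}\big(\sigma(u-\theta+1)-\sigma(u-\theta)\big)e^{i\theta}d\theta,\qquad c_0^{-1}=\frac{\pi}{\sinh\pi}\int_0^1e^{iv}dv\neq0.$$
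Apply this to each plane wave, truncate to $|\theta|\leq k^2$, and take Riemann sums. With negligible error, we obtain a sigmoid network whose weights have the form (11) and whose output weights have total size at most $k^C$.

The sigmoid is holomorphic and bounded on $|\operatorname{Im}u|\leq1$. By Bernstein's theorem on polynomial approximation, each neuron is negligibly close to a polynomial in $\omega\cdot x$ of degree at most $k\log^8k$.

Fix the sign and the $u_j$ in (9), for which there are finitely many choices. Then $(\omega\cdot x)^j$ is a polynomial in $(\lambda_1,\dots,\lambda_n,\tau)$, homogeneous of degree $j$ in $\lambda$ and of degree at most $j$ in $\tau$. So these functions of $x$ span a space of dimension at most $(j+1)^n$. Summing over $j$ and applying Lemma 1 reduces the network to $k^{n+1}\log^Ck$ neurons.

Finally, convert each real neuron into a split one by the construction of [Carniello et al. 2021]. Take
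$$y_j=\omega_{j0}-\omega_{j1}\boldsymbol i+\omega_{j2}\boldsymbol j-\omega_{j3}\boldsymbol k,$$
so that the real part of $\boldsymbol y\cdot\boldsymbol t$ is $\omega\cdot x$. Add $-k^2(\boldsymbol i+\boldsymbol j+\boldsymbol k)$ to the bias. The three imaginary outputs of the activation are then negligible.

*Lower bounds.* For real and split networks, use Theorem 2 and (1).

For complex networks, take the functions $F_{bj}$ with $p=0$ and $D=\lceil M^{1/m}\log^2M\rceil$. By (2), $W^r$ contains an $L^2$ ball of radius $\varepsilon=cD^{-r}$ in a space of dimension at least $cD^m$. This ball contains $2^{cD^m}$ points at mutual distance at least $\varepsilon/2$.

The identity
$$\sigma(u)-\sigma(v)=\sigma(u)(1-\sigma(v))(1-e^{v-u})$$
shows that two admissible hidden outputs differ by at most $CB^2|u-v|$ when $|u-v|\leq1$. A grid in parameter space therefore divides $\mathcal C(M,B)$ into at most $(MBD)^{CM}$ sets of diameter less than $\varepsilon/4$.

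If $E(\mathcal C(M,B))<\varepsilon/8$, the approximants of our separated points lie in different sets. Then $cD^m\leq CM\log(MBD)$, which is false for large $M$. This proves the lower bound in (a). By (1), it also holds for $\mathcal T(M,B)$. ∎

## 6. Examples

Table 1 applies Theorem 3 to three function theories.

**Table 1. Worst-case $L^2$ error on the cube with polynomially bounded parameters, up to logarithms.**

| Targets ($n$ variables) | $d$ | $m$ | Unsplit sigmoid | Best real Lipschitz activation |
|---|---|---|---|---|
| Tessarine-holomorphic | $4n$ | $n$ | $M^{-r/n}$ | $M^{-r/(n+1)}$ |
| Complex holomorphic | $2n$ | $n$ | $M^{-r/n}$ | $M^{-r/(n+1)}$ |
| Cauchy–Fueter regular | $4n$ | $2n+1$ | $M^{-r/(2n+1)}$ | $M^{-r/(2n+2)}$ |

The unsplit networks are T-MLPs in the first row and complex networks in the others.

In the last row, the system says that the Cauchy–Fueter operator in each quaternionic variable annihilates $f$. The complexified quaternions are the $2\times2$ complex matrices. So $V$ consists of the $n$-tuples of such matrices with a common null vector, that is, of the $2n\times2$ matrices of rank at most one. This variety has dimension $2n+1$. The system is elliptic because nonzero real quaternions are invertible. Its equations are real, so real and complexified solutions have the same rates.

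Now consider one tessarine variable, as in the experiment of [Carniello et al. 2021]. Reaching error $\varepsilon$ on all of $W^r$ takes about $\varepsilon^{-1/r}$ unsplit sigmoid neurons. It takes about $\varepsilon^{-2/r}$ split or real ones. Every neuron has a fixed number of real parameters, so the same comparison holds for parameter counts.

The last example shows that the bound on the parameters is needed. Related effects are known. Ridge functions with collapsing directions approximate planar harmonic functions unusually well [Oskolkov 2008]. Real plane waves can require exponentially large coefficients where evanescent waves do not [Parolin et al. 2023].

**Proposition 1.** *With unrestricted parameters, real sigmoid networks approximate the tessarine-holomorphic class $W^r$ with error at most $M^{-r/n}\log^CM$ for large $M$.*

*Proof.* By Lemma 5 and Taylor expansion, each $f_\pm$ is within $Ck^{-r}$ of a polynomial in $\boldsymbol t_\pm$ of degree $L=O(k\log^3k)$. No nonzero form of degree at most $L$ vanishes on the grid $\{1\}\times\{0,\dots,L\}^{n-1}$. By duality, our polynomial is a sum of $(L+1)^{n-1}$ polynomials in the single variables $u=a\cdot\boldsymbol t_\pm$, with $a$ in this grid.

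Choose a real $\theta$ with $\sigma^{(j)}(\theta)\neq0$ for $0\leq j\leq L$, and put $\vartheta_l=2\pi l/(2L+1)$. For these $j$, Taylor's formula gives
$$\frac1{2L+1}\sum_{l=0}^{2L}e^{ij\vartheta_l}\sigma\big(\theta+\delta\operatorname{Re}(ue^{-i\vartheta_l})\big)=\frac{\sigma^{(j)}(\theta)}{j!}\Big(\frac{\delta u}2\Big)^j+O(\delta^{j+1}).$$
Divide by $\delta^j$ and let $\delta\to0$. It follows that $2L+1$ real neurons approximate any polynomial in $u$ of degree at most $L$ arbitrarily well. The total is $O(L^n)$ neurons. ∎

By Theorem 2, real networks with a Lipschitz activation can attain this rate only if $B\geq\exp(M^c)$.

## 7. Concluding Remarks

With polynomially bounded parameters, shallow tessarine-valued networks are more efficient than real networks on tessarine-holomorphic Sobolev functions, provided that the sigmoid is evaluated in the algebra. Splitting it removes the gain in the exponent. Complex networks have the same gain for every homogeneous elliptic system with constant coefficients and $m\geq1$.

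These results concern worst-case $L^2$ approximation on a cube. They do not explain the outcome of a particular training experiment. We have not determined the exact logarithmic factors or the sharp exponents in the uniform norm. It also remains to be seen whether gradient methods find the efficient networks constructed here.

## References

[Arena et al. 1997] Arena, P., Fortuna, L., Muscato, G., and Xibilia, M. G. (1997). Multilayer perceptrons to approximate quaternion valued functions. *Neural Networks*, 10(2):335–342.

[Bombieri 1970] Bombieri, E. (1970). Algebraic values of meromorphic maps. *Inventiones Mathematicae*, 10:267–287.

[Carniello et al. 2021] Carniello, R. A. F., Vital, W. L., and Valle, M. E. (2021). Universal approximation theorem for tessarine-valued neural networks. *Anais do ENIAC*. DOI 10.5753/eniac.2021.18256.

[Cybenko 1989] Cybenko, G. (1989). Approximation by superpositions of a sigmoidal function. *Mathematics of Control, Signals and Systems*, 2(4):303–314.

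[Ehrenpreis 1970] Ehrenpreis, L. (1970). *Fourier Analysis in Several Complex Variables*. Wiley.

[Eldan and Shamir 2016] Eldan, R. and Shamir, O. (2016). The power of depth for feedforward neural networks. *Conference on Learning Theory*.

[Geuchen et al. 2024] Geuchen, P., Salanevich, P., Schavemaker, O., and Voigtlaender, F. (2024). On best approximation by multivariate ridge functions with applications to generalized translation networks. arXiv:2412.08453.

[Geuchen and Voigtlaender 2023] Geuchen, P. and Voigtlaender, F. (2023). Optimal approximation using complex-valued neural networks. arXiv:2303.16813.

[Hörmander 1983] Hörmander, L. (1983). *The Analysis of Linear Partial Differential Operators I*. Springer.

[Hörmander 1990] Hörmander, L. (1990). *An Introduction to Complex Analysis in Several Variables*, 3rd edition. North-Holland.

[Kim and Adalı 2003] Kim, T. and Adalı, T. (2003). Approximation by fully complex multilayer perceptrons. *Neural Computation*, 15(7):1641–1666.

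[Mhaskar 1996] Mhaskar, H. N. (1996). Neural networks for optimal approximation of smooth and analytic functions. *Neural Computation*, 8(1):164–177.

[Oskolkov 2008] Oskolkov, K. I. (2008). Linear and nonlinear methods of relief approximation. *Journal of Mathematical Sciences*, 155:129–152.

[Palamodov 1970] Palamodov, V. P. (1970). *Linear Differential Operators with Constant Coefficients*. Springer.

[Park and Wojtowytsch 2022] Park, J. and Wojtowytsch, S. (2022). Qualitative neural network approximation over R and C: Elementary proofs for analytic and polynomial activation. arXiv:2203.13410.

[Parolin et al. 2023] Parolin, E., Huybrechs, D., and Moiola, A. (2023). Stable approximation of Helmholtz solutions in the disk by evanescent plane waves. arXiv:2202.05658.

[Skoda 1972] Skoda, H. (1972). Application des techniques $L^2$ à la théorie des idéaux d'une algèbre de fonctions holomorphes avec poids. *Annales Scientifiques de l'École Normale Supérieure*, 5(4):545–579.

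[Sudbery 1979] Sudbery, A. (1979). Quaternionic analysis. *Mathematical Proceedings of the Cambridge Philosophical Society*, 85:199–225.

[Valle et al. 2024] Valle, M. E., Vital, W. L., and Vieira, G. (2024). Universal approximation theorem for vector- and hypercomplex-valued neural networks. arXiv:2401.02277.
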